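# Stochastic Root Finding for Credit Portfolios: One Variance Bound for All Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-Based Shortfall Risk is the root of a function $g$ that is evaluated by simulation. The accuracy of stochastic root finding is governed by the simulation variance divided by $(g')^2$. We ask how large this ratio must be when the loss function and the threshold are unfavorable. For conditionally independent, positively dependent obligors with exposures $v_i$ and default probabilities $p_i$, we construct a mixture of exponential twists for which the ratio never exceeds
$$43V,\qquad V=\sum_i\frac{v_i^2}{p_i\log^2(e/p_i)},$$
whatever the convex loss function, the threshold, and the correlations. Accuracy $\varepsilon$ at a fixed confidence level is reached with $O(V/\varepsilon^2)$ scenarios. The method requires integrals of explicit functions over the systematic factors and the curvature of the loss function; their cost is not counted. In the worst case over portfolios, the order $V$ is optimal among mixtures of twists with affine control variates.

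*Subject classifications:* shortfall risk; stochastic root finding; importance sampling; exponential twisting; portfolio credit risk.

## 1. Introduction

Utility-Based Shortfall Risk (SR) is a family of convex risk measures, indexed by a convex loss function $l$ and a threshold $\lambda$. For a portfolio loss $L$, it is the zero $s^*$ of $g(s)=E[l(L-s)]-\lambda$. Dunkel and Weber (2010) compute this zero by stochastic approximation, using an unbiased estimator of $g(s)$ with variance $\sigma^2(s)$. The asymptotic variance of their Polyak-Ruppert and optimally tuned Robbins-Monro schemes is
$$\bar\Sigma=\sigma^2(s^*)/g'(s^*)^2 .$$
For one credit portfolio, they show numerically that exponential twisting reduces $\bar\Sigma$ considerably.

A regulator may, however, lower $\lambda$ or prescribe a steeper $l$. Both parts of the ratio can then change by many orders of magnitude. *Can a choice of $l$ and $\lambda$ make the root arbitrarily hard to simulate, or does the portfolio alone set a ceiling?* We show that there is a ceiling, and we determine its worst-case order for twisting methods.

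1. For conditionally independent, positively dependent obligors, a randomized twist achieves $\bar\Sigma\le43V$ for all convex $l$ and all $\lambda$ (Theorem 3.1).
2. The guarantee also holds for finite samples: $O(V\varepsilon^{-2}\log(2/\alpha))$ scenarios give accuracy $\varepsilon$ with probability $1-\alpha$ (Theorem 3.7).
3. For every common default probability $p\le1/2$, there is a portfolio on which no mixture of twists with an affine control variate beats a constant multiple of $V$ (Theorem 4.2). Without convexity, no bound holds for this class.
4. For independent obligors, polynomial loss functions, and roots above the mean loss, the estimator of Dunkel and Weber attains the order $V$ once a single term is added to their twisting equation (Theorem 5.1).

Results 1 and 2 take as given certain integrals over the systematic factors and over $l''$, and draws from the corresponding densities. The integrands are explicit, and the distribution of $L$ is never computed. We make no claim about the cost of these operations for many factors. Result 4 needs no integration.

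The idea is as follows. A convex $l$ is, up to an affine term, a mixture of stop-loss functions $(L-k)_+$. The same mixture of the tail probabilities $P[L>k]$ is at most $|g'|$. At levels that are not far below the mean, we prove that the Chernoff bound for $E[(L-k)_+^2]$ is at most a constant times $VP[L>k]$. Mixing the twists in proportion to these bounds makes the variance proportional to $(g')^2$.

Conditional twisting, and the use of Chernoff bounds to guide the sampling of the factors, are due to Glasserman and Li (2005). Their efficiency results, and those of Glasserman et al. (2008), are logarithmic limits for loss probabilities in homogeneous portfolios or portfolios with finitely many obligor types. Mixtures of twists go back to Sadowsky and Bucklew (1990). The work closest to our question is He et al. (2021), who also consider the worst case of $\bar\Sigma$ over thresholds. They show that an adaptive scheme performs as if the root were known, taking a good family of samplers as given. The finite-sample bounds for SR of Hegde et al. (2021) depend on the slope of $g$ and on the noise level. To our knowledge, no earlier bound is uniform in $l$, $\lambda$, and the correlations.

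Lemma 3.2 belongs to the literature on the precision of exponential bounds; see Talagrand (1995) and Hahn and Klass (1997). Related estimates for arbitrary weights occur in knapsack counting: Dyer (2003) changes a single item, as we do, and Chen et al. (2026) use displaced twists.

Section 2 sets up the model. The algorithms are analyzed in §3, and §4 gives the lower bounds. Section 5 treats copula models and polynomial loss functions, and §6 concludes.

## 2. Shortfall Risk of a Credit Portfolio

### 2.1. The Portfolio

Let $L=\sum_{i=1}^mX_i$, where $0\le X_i\le v_i$ and $v_i>0$. The event $\{X_i=v_i\}$ is the default of obligor $i$ and has probability $p_i$. We put $L_+=\sum_iv_i$ and $L^{(i)}=L-X_i$. Conditioning on a factor vector $Z=z$ is indicated by $P_z$ and $E_z$.

**Assumption 2.1.**

1. Under each $P_z$, the $X_i$ are independent and $P_z[X_i=v_i]>0$.
2. $P[X_i=v_i,\ L^{(i)}>x]\ge p_iP[L^{(i)}>x]$ for all $i$ and $x$.

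This assumption is in force throughout. It is verified for standard models in §5.1. We write
$$\tau_i=\log\frac e{p_i},\qquad \kappa_i=\frac1{p_i\tau_i^2},\qquad V=\sum_i\kappa_iv_i^2,\qquad w^2=\sum_iv_i^2 .$$
Because $\kappa_i=e^{\tau_i-1}/\tau_i^2\ge e/4$, we have $w^2\le4V/e$.

Let $\psi(\theta,z)=\log E_z[e^{\theta L}]$, and define the twisted measure by $dP_z^\theta/dP_z=e^{\theta L-\psi(\theta,z)}$. The $X_i$ remain independent under $P_z^\theta$, so
$$\psi''(\theta,z)=\operatorname{var}_z^\theta(L)\le w^2/4. \tag{1}$$
Set $k_0(z)=E_z[L]-w/2$. Cantelli's inequality and (1) give
$$P_z[L>k_0(z)]\ge1/2. \tag{2}$$

### 2.2. Utility-Based Shortfall Risk

Let $l:\mathbb R\to\mathbb R$ be convex, nondecreasing, and nonconstant, and let $\lambda$ be interior to its range. Then $g$ is convex and nonincreasing, with a unique zero $s^*$. Primes on $l$ and $g$ denote right derivatives. We have $g'(s^*)<0$.

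Define the curvature measure of $l$ by $\nu(x,y]=l'(y)-l'(x)$. The left derivative of $l$ at $y$ is at least $\nu(-\infty,y)$. Hence
$$\int P[L>s+t]\,\nu(dt)\le|g'(s)|. \tag{3}$$

Given $z$, we call a level $k$ *low* if $k\le k_0(z)$ and *high* if $k_0(z)<k<L_+$. For $x\in[0,L_+]$, let $r(k,z,x)=(k-x)_+$ at low levels, and $r(k,z,x)=(x-k)_+$ otherwise. Taylor's formula at $k_0=k_0(Z)$ reads
$$l(L-s)=l(k_0-s)+l'(k_0-s)(L-k_0)+R_s,\qquad R_s=\int r(s+t,Z,L)\,\nu(dt). \tag{4}$$
Consequently,
$$g(s)=A(s)-\lambda+E[R_s],\qquad A(s)=E\Big[l(k_0(Z)-s)+\frac w2\,l'(k_0(Z)-s)\Big].$$
The term $A(s)$ is an integral over the factors alone. We simulate $E[R_s]$.

## 3. Stochastic Root-Finding Algorithms

### 3.1. The Estimator

For a high level $k$, let $\theta(k,z)>0$ be the unique solution of
$$\psi'(\theta,z)=k+2/\theta .$$
It exists and is continuous in $k$, because $\psi'(\theta,z)-2/\theta$ increases from $-\infty$ to $L_+$. It minimizes $\theta^{-2}E_z[e^{\theta(L-k)}]$. At low levels we set $\theta(k,z)=0$. With $\theta=\theta(k,z)$, define
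$$\varphi(k,z,x)=\begin{cases}5V,&k\text{ low},\\ 4\theta^{-2}e^{\theta(x-k)-2},&k\text{ high},\\ 0,&k\ge L_+.\end{cases}$$
Its conditional mean $\bar\varphi(k,z)=E_z[\varphi(k,z,L)]$ is explicit in terms of $\psi$. Put
$$H_s=\int\varphi(s+t,Z,L)\,\nu(dt),\qquad B(s)=E[H_s].$$
We will see that $B(s)$ is finite. If $B(s)=0$, then $\nu(-\infty,L_+-s)=0$ and $R_s=0$, and we return $Y_s=A(s)-\lambda=g(s)$. Otherwise $H_s>0$, and one scenario is generated as follows.

1. Draw $(t,Z)$ from the distribution $\bar\varphi(s+t,z)\,\nu(dt)\,P[Z\in dz]/B(s)$.
2. Draw the $X_i$ independently under $P_Z^\theta$, where $\theta=\theta(s+t,Z)$.
3. Return $Y_s=A(s)-\lambda+B(s)R_s/H_s$.

The law $\hat P_s$ of $(Z,L)$ has density $h_s=H_s/B(s)$ with respect to $P$. Thus $Y_s$ is unbiased for $g(s)$. We denote its variance by $\sigma^2(s)$.

### 3.2. The Uniform Variance Bound

**Theorem 3.1.** *Under Assumption 2.1, for every convex loss function $l$, every threshold $\lambda$, and every $s$,*
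$$\sigma^2(s)\le43\,V\,g'(s)^2 .$$

The proof compares exponential moments with the quantity
$$S(k,z)=68V\,P_z[L>k]+4e\sum_i\frac{v_i^2}{\tau_i^2}\,P_z[L^{(i)}+v_i>k].$$
Assumption 2.1(2) gives $p_iP[L^{(i)}+v_i>k]\le P[L>k]$. Therefore
$$E[S(k,Z)]\le79\,V\,P[L>k]. \tag{5}$$
This is the only place where positive dependence is used.

**Lemma 3.2.** *Let $k$ be high and $c\in\{0,1\}$. There is $\theta>0$ such that, with $k'=k+c/\theta$,*
$$\theta^{-2}E_z[e^{\theta(L-k')}]\le S(k',z).$$

*Proof.* Let $f(x)=\min(x_+,1)$ and $\xi=\theta(L-k)-c=\theta(L-k')$. The function $\theta\mapsto E_z^\theta[f(\xi)]$ is continuous and vanishes at $0$. It tends to $1$ as $\theta\to\infty$, because $P_z^\theta[L=L_+]\to1$. Choose $\theta$ so that it equals $1/2$.

By (1), $E_z^\theta[(L-\psi'(\theta,z))_+]\le w/4$ and $\psi'(\theta,z)-k\le w/2+\theta w^2/4$. Thus
$$\tfrac12\le\theta E_z^\theta[(L-k)_+]\le\tfrac34\theta w+\tfrac14(\theta w)^2 .$$
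It follows that $\theta w>1/2$, and hence $\theta^{-2}\le4w^2\le16V/e$.

Our choice of $\theta$ also gives
$$\tfrac14=E_z^\theta[f(\xi)(1-f(\xi))]+\operatorname{var}_z^\theta f(\xi). \tag{6}$$
The first integrand is at most $e^{-\xi}\mathbf 1_{\{\xi>0\}}$. For the second term, let $X_i'$ be an independent copy of $X_i$ under $P_z^\theta$, and put $\Delta_i=\theta(X_i-X_i')$. The Efron-Stein inequality (Boucheron et al. 2013, Theorem 3.1) states that
$$\operatorname{var}_z^\theta f(\xi)\le\sum_iE_z^\theta\big[(f(\xi)-f(\xi-\Delta_i))_+^2\big].$$
Write $u_i=\theta v_i$. The $i$th positive part vanishes unless $0<\xi<1+\Delta_i$, and it never exceeds $\min(u_i,1)$. Its square is therefore at most
$$\min(u_i,1)^2\,e^{1+\Delta_i-\xi}\,\mathbf 1_{\{\xi>0\}} .$$
Integrating out $X_i'$ turns $e^{\Delta_i}$ into $\rho_i=e^{\theta X_i}/E_z[e^{\theta X_i}]$. Since $dP_z^\theta/dP_z=e^\xi/E_z[e^\xi]$, Equation (6) yields
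$$\theta^{-2}E_z[e^\xi]\le\frac{64}eV\,P_z[L>k']+4e\sum_iv_i^2\min(1,u_i^{-2})\,E_z[\rho_i\mathbf 1_{\{L>k'\}}].$$

We bound the summands in two ways. If $u_i\le\tau_i$, then $\rho_i\le e^{u_i}$, and convexity of $e^u/u^2$ gives
$$\min(1,u_i^{-2})e^{u_i}\le\max(e,e^{\tau_i}/\tau_i^2)\le4\kappa_i .$$
If $u_i>\tau_i$, then $u_i^{-2}\le\tau_i^{-2}$. Moreover, $\rho_i$ has mean one and is independent of $L^{(i)}$, so
$$E_z[\rho_i\mathbf 1_{\{L>k'\}}]\le P_z[L^{(i)}+v_i>k'].$$
The claim follows from $64/e+16e<68$. □

The twist in Lemma 3.2 is not explicit, and the algorithm does not use it. The lemma only serves to bound a minimum.

**Lemma 3.3.** *For all $k$ and $z$, with $0/0=0$,*
$$\bar\varphi(k,z)\le4e^{-2}S(k,z),\qquad E_z[r^2/\varphi]\le P_z[L>k].$$
*At high levels, $r^2\le\varphi$ pointwise. At low levels, $E_z[r^2/\varphi]\le\bar\varphi/(43V)$.*

*Proof.* Let $k$ be high. The first inequality follows from Lemma 3.2 with $c=0$ and the minimizing property of $\theta(k,z)$. The bound $y_+^2\le4e^{y-2}$ gives $r^2\le\varphi$, and $r$ vanishes on $\{L\le k\}$.

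Let $k$ be low. By (2), $\bar\varphi=5V\le10VP_z[L>k]\le4e^{-2}S(k,z)$. By (1), $E_z[r^2]\le w^2/4\le V/e$. Hence $E_z[r^2/\varphi]\le1/(5e)$, which is below both $1/2$ and $5/43$.

For $k\ge L_+$, all terms vanish. □

*Proof of Theorem 3.1.* Lemma 3.3, (5), and (3) imply
$$B(s)\le43V\,|g'(s)|, \tag{7}$$
because $4e^{-2}\cdot79<43$. If $B(s)=0$, there is nothing more to prove. Otherwise, the Cauchy-Schwarz inequality gives $R_s^2\le H_s\int(r^2/\varphi)\,d\nu$. Using Lemma 3.3 and (3) again,
$$\sigma^2(s)\le E[R_s^2/h_s]\le B(s)\int E[r^2/\varphi]\,d\nu\le B(s)|g'(s)|\le43Vg'(s)^2. \tag{8}$$
□

**Remark 3.4.** Theorem 3.1 remains valid if step 3 uses $r/\varphi$ at the sampled level in place of $R_s/H_s$. The second moment of the random part is then exactly $B(s)\int E[r^2/\varphi]\,d\nu$. The mixture weights also need only be roughly right: multiplying $\varphi$ by a function of $(k,z)$ with values in $[1,\Gamma]$ increases the bound by at most the factor $\Gamma$.

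### 3.3. Asymptotic Normality

Let $\Pi$ be the projection onto an interval $[a,b]$ that contains $s^*$ in its interior. Consider the Robbins-Monro recursion
$$s_{n+1}=\Pi\Big[s_n+\frac{\tilde Y_{s_n}}{n|g'(s^*)|}\Big].$$
Suppose that $g$ is continuously differentiable, that the estimators $\tilde Y_s$, $s\in[a,b]$, are unbiased and uniformly bounded, and that their variance $\tilde\sigma^2$ is continuous at $s^*$. Then
$$\sqrt n\,(s_n-s^*)\to\mathcal N\big(0,\tilde\sigma^2(s^*)/g'(s^*)^2\big);$$
see Dunkel and Weber (2010, Theorem 3.13 and Remark 3.14(2)).

To obtain boundedness, we use a defensive mixture in the sense of Hesterberg (1995). We sample from $(P+\hat P_s)/2$ and return $\tilde Y_s=A(s)-\lambda+2R_s/(1+h_s)$. If $B(s)=0$, we set $h_s=1$.

**Corollary 3.5.** *If $l$ is also continuously differentiable, then $\sqrt n\,(s_n-s^*)\to\mathcal N(0,\bar\Sigma)$ with $\bar\Sigma\le86V$.*

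*Proof.* Since $L$ is bounded, $g$ is continuously differentiable. By (4), $R_s$ is continuous in $s$ and uniformly bounded on $[a,b]$. So $\tilde Y_s$ is uniformly bounded, and by (8),
$$\tilde\sigma^2(s)=E\big[2R_s^2/(1+h_s)\big]-E[R_s]^2\le86Vg'(s)^2 .$$

It remains to check continuity. Lemma 3.3 gives $\bar\varphi\le43V$, and hence $\varphi\le43V/P_z[L=L_+]$. Both functions vanish for $k\ge L_+$ and are continuous in $k$ except possibly at two points. The measure $\nu$ has no atoms and is finite on $(-\infty,L_+-a]$. By dominated convergence, $H_s$ and $B(s)$ are continuous in $s$. If $B(s^*)>0$, then $\tilde\sigma^2$ is continuous at $s^*$ by bounded convergence. If $B(s^*)=0$, then $\tilde\sigma^2(s)\le2E[R_s^2]\to0$ as $s\to s^*$. □

### 3.4. Finite Samples

A uniform asymptotic variance does not exclude an arbitrarily long transient phase. The difficulty lies to the left of the root, where $|g'|$, and with it the noise, may be much larger than at $s^*$. We overcome it with a test that contains a known margin. No smoothness of $l$ is required.

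Put $U=43V$ and $\beta=B(s)/U$. By (7), $\beta\le|g'(s)|$. For $\delta>0$, let
$$T_0=A(s)-\lambda+\delta\beta,\qquad T_n=\bar Y_n+\delta\beta\quad(n\ge1),$$
where $\bar Y_n$ is the average of $n$ independent copies of $Y_s$. We say that $T_n$ *errs* if $T_n>0$ and $s^*\le s-2\delta$, or if $T_n\le0$ and $s^*\ge s+\delta$.

**Lemma 3.6.** *For $n\ge1$, $T_n$ errs with probability at most $2U/(n\delta^2)$. If $\delta^2>2U$, then $T_0$ does not err.*

*Proof.* If $\beta=0$, all the statistics equal $g(s)$ and do not err. Let $\beta>0$.

Suppose that $s^*\le s-2\delta$. Convexity gives $g(s)\le-2\delta|g'(s)|$, so the mean of $T_n$ is at most $-\delta|g'(s)|$. Theorem 3.1 and Chebyshev's inequality bound the error probability by $U/(n\delta^2)$. Since $R_s\ge0$, we also have $T_0\le g(s)+\delta\beta<0$.

Suppose now that $s^*\ge s+\delta$. For $u\in[0,\delta]$, obtain $R_{s,u}$ from $R_s$ by replacing $(L-k)_+$ with $(L-k-u)_+$ at high levels. The sampling measure is left unchanged. Then $0\le R_{s,u}\le R_s$. Define
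$$N_u=R_{s,u}/h_s,\qquad \gamma(u)=A(s)-\lambda+E[R_{s,u}],$$
$$d(u)=\int P[k_0(Z)<s+t<L-u]\,\nu(dt).$$
We have $\gamma(u)=g(s)-\int_0^ud(y)\,dy$, and $d(y)\le|g'(s+y)|$ by (3). Hence $\gamma(u)\ge g(s+u)\ge0$.

We now repeat the Cauchy-Schwarz step in (8). By the last two claims of Lemma 3.3, the low levels contribute at most $\beta$ to the integral and the high levels at most $d(u)$. Thus
$$\hat E_s[N_u^2]\le U\beta\,(\beta+d(u)).$$
Because $\gamma'=-d$ almost everywhere,
$$\frac1\delta\int_0^\delta\frac{U\beta\,(\beta+d(u))}{(\gamma(u)+\delta\beta)^2}\,du\le\frac U{\delta^2}+\frac{U\beta}{\delta}\cdot\frac1{\gamma(\delta)+\delta\beta}\le\frac{2U}{\delta^2}.$$
Some $u\in[0,\delta]$ therefore satisfies
$$\hat E_s[N_u^2]\le\frac{2U}{\delta^2}\,(\gamma(u)+\delta\beta)^2. \tag{9}$$

The statistic $T_n$ is at least $T_0$ plus the average of $n$ copies of $N_u$. This lower bound has mean $\gamma(u)+\delta\beta>0$, so Chebyshev's inequality and (9) prove the first claim. Finally, if $T_0\le0$, then $\gamma(u)+\delta\beta\le\hat E_s[N_u]$, and (9) forces $\delta^2\le2U$. □

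**Theorem 3.7.** *Suppose that Assumption 2.1 holds, that $A(s)$ and $B(s)$ can be evaluated, and that $Y_s$ can be sampled. For every convex loss function, every threshold, every $\varepsilon>0$, and every $\alpha\in(0,1)$, the procedure below returns $\hat s$ with $P[|\hat s-s^*|>\varepsilon]\le\alpha$. It uses at most*
$$C\,V\varepsilon^{-2}\log(2/\alpha)$$
*scenarios, where $C$ is an absolute constant.*

*Proof.* Let $l(x_\lambda)=\lambda$. The interval $[-x_\lambda,L_+-x_\lambda]$ contains $s^*$. Given a current interval $[a,a+5\delta]$, test at $s=a+3\delta$. Discard the first fifth of the interval if the statistic is positive, and the last fifth otherwise. Unless the test errs, $s^*$ is retained. Once the length is at most $2\varepsilon$, return the midpoint.

Number the stages $j=1,2,\dots$ backward from the last. Their scales are deterministic and satisfy $\delta_j>(2\varepsilon/5)(5/4)^{j-1}$. If $\delta_j^2>2U$, use $T_0$, which needs no scenarios. Otherwise take
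$$n_j=\lceil8U/\delta_j^2\rceil\le10U/\delta_j^2,$$
so that $T_{n_j}$ errs with probability at most $1/4$. Follow the majority of $M_j$ independent tests, where $M_j$ is the smallest odd integer not below $8\log(2^j/\alpha)$.

By Hoeffding's inequality, stage $j$ errs with probability at most $e^{-M_j/8}\le\alpha2^{-j}$. These probabilities sum to at most $\alpha$. The number of scenarios is at most a constant times
$$V\varepsilon^{-2}\sum_j(4/5)^{2j}\big(j+\log(2/\alpha)\big).$$
□

## 4. Case Studies: The Limits of Twisting

In this section $X_i=v_iD_i$, where the $D_i$ are independent Bernoulli variables with a common default probability $p\le1/2$. We drop $z$ from the notation.

**Definition 4.1.** A *twisting estimator* at $s$ is given by $a_0,a_1\in\mathbb R$ and a probability measure $\pi$ on $\mathbb R$. It samples $L$ under the density $h(L)$, where $h(x)=\int e^{\theta x-\psi(\theta)}\pi(d\theta)$, and returns
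$$a_0+a_1E[L]-\lambda+\frac{l(L-s)-a_0-a_1L}{h(L)} .$$

The class contains crude Monte Carlo, all single twists, and the estimators of §3. The parameters may depend on the portfolio and on the root in any way.

**Theorem 4.2.** *Let $l(x)=x_+$. There is an absolute constant $c_0>0$ with the following properties.*

1. *For every $p\le1/2$, there are a portfolio of six obligors and a threshold for which every twisting estimator has $\bar\Sigma\ge c_0V$.*
2. *For unit exposures, fixed $p$, and all large $m$, there is a threshold for which every twisting estimator has $\bar\Sigma\ge c_0\,mp$.*

Part 1 shows that the weight $\kappa_i$, including its squared logarithm, cannot be lowered by more than a constant factor. Part 2 shows that linear growth in $m$ is necessary as well.

*Proof.* The variance at $s=s^*$ equals $E[\chi(L)^2/h(L)]$, where
$$\chi(x)=(x-s)_+-a_0-a_1x-a_2h(x),\qquad a_2=E[(L-s)_+-a_0-a_1L].$$
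Consider six points $x_j=x_0+j\Delta$, $j=0,\dots,5$, in $[0,L_+]$, with $\omega=(s-x_0)/\Delta\in[3/2,2]$. The two fourth differences of $(x-s)_+$ on these points are
$$(4-3\omega)\Delta\le-\Delta/2\qquad\text{and}\qquad(\omega-1)\Delta\ge\Delta/2 .$$
Fourth differences of affine functions vanish, and those of $h$ are nonnegative. Whatever the sign of $a_2$, one fourth difference of $\chi$ thus has modulus at least $\Delta/2$. Hence
$$\max_j|\chi(x_j)|\ge\Delta/32. \tag{10}$$

(1) Take exposures $1,2,3,4,5$ and $K=5\log(e/p)$. Then $V\le80/p$. Choose $\lambda$ so that $s^*=3/2$, which gives $|g'(s^*)|=P[L>3/2]\le5p$.

We have $P[L=0]\ge1/64$, and $P[L=x]\ge p/32$ for $x\in\{0,1,\dots,5,K\}$. Since $E[h(L)]=1$, it follows that $h(0)\le64$ and $h(K)\le64/p$. The function $h$ is log-convex, so
$$h(j)\le64\,p^{-j/K}\le64e,\qquad j=0,\dots,5 .$$
By (10) with $x_0=0$ and $\Delta=1$, the variance is at least $2^{-21}p/e$. Dividing by $25p^2$ proves the claim.

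(2) Put $\varsigma^2=mp(1-p)$ and $\Delta=2\lfloor\varsigma/2\rfloor$, and choose $\lambda$ so that $s^*=\lfloor mp\rfloor+1/2$. There are $\Delta/2$ integers $x_0$ with $\omega\in[3/2,2]$. Their progressions are disjoint and, for large $m$, lie within $4\varsigma$ of $mp$. In this range the local limit theorem gives $P[L=x]\ge c_1/\varsigma$, with $c_1>0$ absolute. By the Cauchy-Schwarz inequality and (10),
$$E[\chi^2/h]\ge(E|\chi|)^2\ge\big(c_1\Delta^2/(64\varsigma)\big)^2 .$$
The claim follows because $|g'|\le1$ and $\varsigma^2\ge mp/2$. □

**Remark 4.3 (convexity is needed).** In the portfolio of part 1, let $l(x)=\epsilon x+J(x)$, where $J$ rises smoothly from $0$ to $1$ on $[-1/4,1/4]$. This is a smoothed version of the step function that defines Value-at-Risk. Choose $\lambda$ so that $s^*=3/2$. The two fourth differences are now $3$ and $-1$, so the variance is bounded below independently of $\epsilon$. But $|g'(s^*)|=\epsilon$. No bound in terms of the portfolio alone can therefore hold for twisting estimators.

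**Remark 4.4 (a single twist is not enough).** Take unit exposures, $l(x)=e^x+e^{2x}$, and $\lambda$ such that $s^*=\psi(2)-\psi(1)$. Both terms of $l(L-s^*)$ then have mean $\lambda/2$, and $|g'(s^*)|=3\lambda/2$. Under any single twist $\theta$, the weighted estimator of $E[l(L-s^*)]$ without control variate has second moment at least
$$\frac{\lambda^2}4\max_{j=1,2}\exp\big(\psi(2j-\theta)+\psi(\theta)-2\psi(j)\big).$$
We have $|\theta-j|\ge1/2$ for some $j$, and $\psi$ is $m$ times a fixed strictly convex function. Thus $\bar\Sigma$ grows exponentially in $m$, whereas $V$ grows linearly.

## 5. Application: Credit Portfolio Models

### 5.1. Copula Models

In the Normal Copula Model, as specified by Dunkel and Weber (2010, §5.1), obligor $i$ defaults when
$$\zeta_i=A_{i0}\varepsilon_i+\sum_{j=1}^dA_{ij}Z_j>r_i .$$
Here the $\varepsilon_i$ and $Z_j$ are independent standard normal variables, $A_{i0}>0$, and $A_{ij}\ge0$. Assumption 2.1(1) is immediate. Nondecreasing functions of independent random variables are nonnegatively correlated (Esary et al. 1967), which gives Assumption 2.1(2). The bounds of §3 therefore hold for any number of factors and any nonnegative loadings, with $V$ computed from the marginal default probabilities.

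The same argument covers rating migrations, where $X_i\in[0,v_i]$ is a nondecreasing function of $\zeta_i$ that equals $v_i$ exactly at default. It also covers the default-only $t$-copula with nonnegative loadings and $p_i\le1/2$. There, default means $\zeta_i>r_iW$, with $r_i\ge0$ and an independent $W>0$, and we include $-W$ among the factors.

### 5.2. Polynomial Loss Functions

Let the $X_i$ be independent, and let $l(x)=\eta^{-1}x_+^\eta$ with $\eta>1$. Dunkel and Weber sample under $P^\theta$ and return
$$l(L-s)\,e^{-\theta L+\psi(\theta)}, \tag{11}$$
where $\psi'(\theta)=s$. For one Bernoulli obligor and $s^*=pv$, this rule gives $\bar\Sigma=(1-p)^3v^2/(\eta^2p)$. This exceeds $V$ by an unbounded factor as $p\to0$. One additional term restores the order $V$.

**Theorem 5.1.** *In this setting, let $E[L]\le s<L_+$, and let $\theta>0$ solve*
$$\psi'(\theta)=s+(\eta+1)/\theta .$$
*Then the variance of* (11) *is at most $C_\eta Vg'(s)^2$, where $C_\eta=79\,\eta^{-2}(\eta+1)^{\eta+1}e^{-\eta}$. In particular, $C_2<73$.*

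*Proof.* Put $y=L-s$, so that $|g'(s)|=E[y_+^{\eta-1}]$. Since $y_+^{\eta+1}e^{-\theta y}\le((\eta+1)/(e\theta))^{\eta+1}$, the second moment of (11) satisfies
$$\eta^{-2}E[e^{\theta y}]\,E[y_+^{2\eta}e^{-\theta y}]\le\eta^{-2}\Big(\frac{\eta+1}e\Big)^{\eta+1}|g'(s)|\;\theta^{-\eta-1}E[e^{\theta y}].$$
Our $\theta$ minimizes $\theta^{-\eta-1}E[e^{\theta y}]$. Let $\theta_1$ be the twist of Lemma 3.2 for $k=s$ and $c=1$. By (5) and Markov's inequality,
$$\theta_1^{-\eta-1}E[e^{\theta_1y}]\le79eV\,\theta_1^{1-\eta}P[y>1/\theta_1]\le79eV\,|g'(s)| .$$
Combining the two displays proves the theorem. □

## 6. Concluding Remarks

Under Assumption 2.1, and given the integrals described in §3.1, no convex loss function and no threshold can push the number of scenarios beyond the order $V/\varepsilon^2$ at a fixed confidence level. The constant $V$ is additive over obligors and does not involve the correlations. For a fixed default probability, it is a multiple of the sum of the squared exposures.

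The bound describes the worst case. For small default probabilities it is conservative on many portfolios, and we have neither optimized the constants nor run simulations. The lower bounds concern twisting estimators only. The main practical limitation is the integration over the systematic factors, which is routine for a few factors but may dominate the cost for many.
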